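\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cN}{\mathcal{N}}
\numberwithin{equation}{section}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf THE EXACT CONSTANT IN THE MOMENT}\\[2mm]
{\bf ESTIMATE FOR U-STATISTICS}\\[5mm]
{\bf Abstract.}
\end{center}

Ostrovsky and Sirota estimated the $L_p$ norm of a normalized $U$-statistic of degree $d$ by a
multiple of $(p/\ln p)^d$ times the $L_p$ norm of its kernel, and left the best constants open.
We prove that for completely degenerate kernels, with no assumption on the underlying
distribution, the best constant is the Gaussian $L_p$ norm of the normalized Hermite polynomial of
degree $d$. The inequality holds for all sample sizes $n$ when the real number $p$ exceeds a
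polynomial in $d$, and for every real $p\ge8$ when $n/p$ exceeds a polynomial in $d$.

We also give estimates with exact constants for kernels of arbitrary rank and in the Grand
Lebesgue Spaces.

\section{Introduction. Notation. Setting of the problem.}

Let $\xi_1,\xi_2,\dots$ be independent random variables with a common law $\mu$ on a measurable
space $X$. Let $\Phi:X^d\to\mathbb R$ be a symmetric square integrable kernel with $\E\Phi=0$. Put
$$
U_n=\binom nd^{-1}\sum_{|I|=d}\Phi(\xi_I),\qquad \sigma_n^2=\Var U_n,\qquad n\ge d,
$$
where $I$ runs over subsets of $\{1,\dots,n\}$ and $\xi_I=(\xi_i)_{i\in I}$. We write
$\|Y\|_p=(\E|Y|^p)^{1/p}$.

A kernel $g$ of degree $m$ is {\it canonical}, or completely degenerate, if its integral in any
one variable vanishes. For such a kernel let
$$
S_n(g)=\binom nm^{-1/2}\sum_{|I|=m}g(\xi_I),\qquad\mbox{so that}\quad \|S_n(g)\|_2=\|g\|_2 .
$$
Hoeffding's decomposition \cite{H48} provides canonical kernels $g_m$ with
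$\|g_m\|_p\le2^m\|\Phi\|_p$ and
\begin{equation}\label{hoeff}
U_n=\sum_{m=1}^d\binom dm\binom nm^{-1/2}S_n(g_m),\qquad
\sigma_n^2=\sum_{m=1}^d\binom dm^2\binom nm^{-1}\|g_m\|_2^2 .
\end{equation}
The {\it rank} $r$ of $\Phi$ is the least $m$ with $g_m\ne0$.

The main theorem of Ostrovsky and Sirota \cite[Theorem 2.1]{OS} asserts that if $\Var\Phi=1$, then
\begin{equation}\label{os}
\|U_n/\sigma_n\|_p\le C(d,r)\,(p/\ln p)^d\,\|\Phi\|_p,\qquad p\ge2 .
\end{equation}
Their argument adds up estimates of this form for the canonical terms of \eqref{hoeff}. The best
constants are left as a problem in \cite[Section 4]{OS}.

{\bf Our aim is to replace the factor $C(d,r)(p/\ln p)^d$ by its exact value for canonical
kernels, and to derive the consequences for arbitrary rank.}

Let $G$ be a standard normal variable, independent of everything else. Let $He_d$ be the monic
Hermite polynomial of degree $d$, and put
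$$
h_d=He_d/\sqrt{d!},\qquad H_d=H_d(p)=\|h_d(G)\|_p .
$$
Then $H_d(p)\le(p-1)^{d/2}$ for $p\ge2$, and $H_d(p)\sim(pd/e)^{d/2}/\sqrt{d!}$ as $p\to\infty$.

Moment and tail inequalities for $U$-statistics have a large literature; see
\cite{Ad,AG,PG,GLZ,Gi,Ma,Mi,MY}, and \cite{NZL} for $p=2$. The results closest to ours are
discussed after Theorem 2.1. Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive and
absolute, while $C(d)$ depends only on $d$.

\section{Main result: the exact moment constant for U-statistics.}

{\bf Theorem 2.1.} {\it There is an absolute constant $A\ge8$ with the following property. Let
$\Phi$ be a canonical kernel of degree $d$ with $\Var\Phi=1$, and let $p\ge8$ be real. Then
\begin{equation}\label{main}
\|U_n/\sigma_n\|_p\le H_d(p)\,\|\Phi\|_p
\end{equation}
in each of the following two cases:}
$$
\mbox{(a)}\quad p\ge Ad^{60},\ \ n\ge d\ \mbox{arbitrary};\qquad\qquad
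\mbox{(b)}\quad n\ge Ad^{30}p .
$$

By Theorem 2.3 below, $H_d(p)$ cannot be lowered in either case.

{\bf Proof.}

{\bf 1. Earlier results.} Inequality \eqref{main} with a constant $C(d)p^{d/2}$ is classical. It
follows from symmetrization and Bonami's inequality \cite{AG,PG}. Iterating Rio's martingale
inequality \cite{Rio} gives the explicit constant $(p-1)^{d/2}$. For large $p$ this exceeds
$H_d(p)$ by a factor of about $(2\pi d)^{1/4}$. The inequalities of \cite{GLZ,Ad,Mi,MY} use finer
characteristics of the kernel, but have unspecified constants. Major \cite{Ma} obtained tail bounds
of Gaussian chaos type for bounded kernels.

For $d=1$ and symmetrically distributed summands, \eqref{main} follows from the sharp Khintchine
inequality \cite{Haa}. On the $d$-th Wiener chaos, the bound $\|F\|_p\le H_d\|F\|_2$ for even $p$
follows from the diagram formula. The extremal problem for general $p$ goes back to Janson \cite{Ja}
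and Larsson-Cohn \cite{LC}. See \cite{KS} for the discrete cube, and \cite{Ch} for recent sharp
moment comparisons on a Wiener chaos.

Inequalities for Gaussian or Rademacher chaos do not by themselves give \eqref{main} for a general
kernel. Symmetrization loses a factor exponential in $d$, and a skewed variable is not dominated
by a Gaussian one of the same variance. The point of Theorem 2.1 is that arbitrary kernels are
treated with no loss.

{\bf 2. Plan.} In Step 3 we prove a Gaussian inequality with a deficit term, which gains when the
coefficient tensor is far from rank one. In Steps 4 and 5 we replace the observations by Gaussian
vectors, treating one two-valued function of the observation separately. Step 6 shows that, for a
suitable choice of this function, the deficit pays for all the errors when $n/p$ is large. Step 7
treats the remaining $n$ by Hoeffding's blocks \cite{H63}.

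The tensorization in Step 5 follows the Gaussian encodings of Keller, Lifshitz and Marcus
\cite{KLM}. Step 4 uses the usual Gaussian interpolation and the zero-bias identity \cite{GR}. The
rounding in Step 6 is in the spirit of \cite{FKN}.

{\bf 3. A Gaussian inequality with a deficit.} Let $Z$ be a standard Gaussian vector in a
Euclidean space $E$. We use the following standard facts \cite{Ja}. There is a linear isometry
$t\mapsto F_t$ from the symmetric tensors in $E^{\otimes d}$, with the Euclidean norm $|t|$, onto
the $d$-th Wiener chaos. It sends $v^{\otimes d}$ to $h_d(\langle v,Z\rangle)$ when $|v|=1$. The
derivative $\partial_vF_t$ corresponds to $\sqrt d$ times the contraction of $t$ with $v$. The
adjoint of $\partial_v$ is $\partial_v^*=\langle v,Z\rangle-\partial_v$. Finally,
$\|F_t\|_p\le(p-1)^{d/2}|t|$ by Nelson's inequality.

Let $|t|_\op$ be the largest singular value of $t$, viewed as a matrix in
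$E\otimes E^{\otimes(d-1)}$. Put
$$
\cN(t)=(1-\theta)|t|^2+\theta|t|_\op^2\le|t|^2 .
$$

{\bf Lemma 2.1.} {\it There is an absolute $\theta\in(0,1/2]$ such that
$\|F_t\|_p^2\le H_d^2\,\cN(t)$ for all $d$, $E$, $t$ and $p\ge8$.}

{\bf Proof.} Let $\varphi$ be uniform on $[0,2\pi]$, and define
$$
\chi(w)=\E\Big|1+\sqrt{2w/(p-1)}\;G\cos\varphi\Big|^p,\qquad
\Lambda_p=\sup_{w\ge0}\frac{\chi(w)^{2/p}}{1+w}.
$$
The second and fourth derivatives of $|x|^p$ are nonnegative. By the heat equation, $\chi$ is
therefore increasing and convex. As $w\to0$,
$$
\chi(w)-(1+w)^{p/2}=\frac{p(p-2)}8\left(\frac{3(p-3)}{2(p-1)}-1\right)w^2+o(w^2).
$$
Hence $\Lambda_p>1$ for $p>7$. Taking $w=1/2$ and restricting the expectation to the event
$\{G\ge\sqrt{p-1}/2,\ \cos\varphi\ge1-1/p\}$, we get
$\liminf_{p\to\infty}\Lambda_p\ge\frac32e^{-1/4}>1$. Since $\Lambda_p$ is lower semicontinuous in
$p$, we can fix $\theta\in(0,1/2]$ with
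\begin{equation}\label{theta}
(1-\theta)^2\Lambda_p>1\qquad\mbox{for all }p\ge8 .
\end{equation}

Let $M_k$ be the maximum of $\|F_t\|_p^2/\cN(t)$ for $E=\mathbb R^k$. The numbers $M_k$ increase
to a limit $M$, which is finite by Nelson's inequality. It suffices to prove that $M_k=H_d^2$
whenever $M_k\ge(1-\theta)M$. For such a $k$, let $F=F_t$ be a maximizer with $\cN(t)=1$. If the
derivatives $\partial_vF$ span a space of dimension one, then $F$ depends on a single linear form.
Thus $t=\pm v^{\otimes d}$ with $|v|=1$, and $M_k=H_d^2$.

Otherwise there are $v_1,v_2$ such that $Q_j=\partial_{v_j}F$, $j=1,2$, are orthonormal. We derive
a contradiction. Put $W=v_1v_1^T+v_2v_2^T$ and $t_u=(e^{-uW})^{\otimes d}t$ for $u\ge0$. The
derivative of $F_{t_u}$ at $u=0$ is $-\sum_j\partial_{v_j}^*Q_j$. So $|t_u|^2=|t|^2-4u+o(u)$. Also
$|t_u|_\op\le|t|_\op$, because $e^{-uW}$ is a contraction. By maximality,
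$$
\|F_{t_u}\|_p^2\le\|F\|_p^2\,\big(1-4(1-\theta)u+o(u)\big).
$$
Differentiating at $u=0$ and integrating by parts, we obtain
\begin{equation}\label{flat}
(p-1)\,\E|F|^{p-2}(Q_1^2+Q_2^2)\ge2(1-\theta)\,\E|F|^p .
\end{equation}

Now add one Gaussian coordinate. For $w\ge0$ let
$$
\tilde F=F+\sqrt{w/(1-\theta)}\;G\,(Q_1\cos\varphi+Q_2\sin\varphi).
$$
For fixed $\varphi$ this is an element of the $d$-th chaos, with second moment at most
$(1+w)/(1-\theta)$. Since $M\le\|F\|_p^2/(1-\theta)$, it follows that
$$
\|\tilde F\|_p^2\le\|F\|_p^2\,(1+w)/(1-\theta)^2 .
$$
On the other hand, integrate first in $G$ and $\varphi$. Then use \eqref{flat} and Jensen's
inequality for the probability density $|F|^p/\E|F|^p$:
$$
\E|\tilde F|^p=\E\left[|F|^p\,
\chi\left(\frac{w(p-1)(Q_1^2+Q_2^2)}{2(1-\theta)F^2}\right)\right]\ge\chi(w)\,\E|F|^p .
$$
The two bounds give $(1-\theta)^2\Lambda_p\le1$, contrary to \eqref{theta}. $\Box$

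Apply the lemma to the product of $h_{d-j}(G)$ and $j$ further independent standard normal
variables. This gives
\begin{equation}\label{prod}
H_{d-j}H_1^j\le H_d,\qquad 0\le j\le d .
\end{equation}

{\bf 4. Replacing one observation.} We call a random variable $f$ a {\it normalized sign of bias}
$\zeta\ge0$ if it takes two values, with probabilities $(1\pm\zeta)/2$, and $\E f=0$, $\E f^2=1$.
For $\zeta\le1/4$ put
$$
s^2=(1-3\zeta^2)^{-1}\le4/3 .
$$

{\bf Lemma 2.2.} {\it Let $p\ge8$ and $0<\eta\le1$. Let $f$ be a normalized sign of bias
$\zeta\le1/4$, and let $\rho\in L_p$ satisfy $\E(\rho\mid f)=0$. For real $\alpha$ put
$V^2=s^2\alpha^2+(1+\eta)\E\rho^2$. Then for all real $y$}
$$
\E|y+\alpha f+\rho|^p\le\E|y+VG|^p+(Cp/\eta^2)^p\,\E|\rho|^p .
$$

{\bf Proof.} Put $b=\alpha f+\rho$, $q=p-2$ and $\ell(x)=|x|^qx/(p-1)$, so that $\ell'(x)=|x|^q$.
It suffices to show that for all $y$
\begin{equation}\label{stein}
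\E\,b\,\ell(y+b)\le V^2\,\E|y+b|^q+(Cp/\eta^2)^p\,\E|\rho|^p .
\end{equation}
Indeed, let $Y_u=y+\sqrt u\,b+\sqrt{1-u}\,VG$. Then
$$
\frac d{du}\E|Y_u|^p=\frac{p(p-1)}{2u}\,\E\big[\sqrt u\,b\,\ell(Y_u)-uV^2|Y_u|^q\big].
$$
Apply \eqref{stein} to $\sqrt u\,b$ conditionally on $G$, integrate over $0<u<1$, and enlarge $C$.

To prove \eqref{stein}, let $z=y+\alpha f$, with values $z_0,z_1$. Put
$$
Y=\max(|z_0|,|z_1|),\qquad v=\E\rho^2,\qquad\kappa=c_0\eta^2,
$$
where $c_0$ is a small absolute constant. We have $|f|\le2$,
$2|\alpha|\le|z_1-z_0|\le3|\alpha|$ and $|\alpha f|\le2Y$. The left side of \eqref{stein} is at
most $\E(2Y+|\rho|)^p$. So \eqref{stein} holds if $Y\le p\sqrt v/\kappa$. From now on assume
\begin{equation}\label{small}
\sqrt v<\kappa Y/p,\qquad\mbox{and put}\quad x=q|\alpha|/Y .
\end{equation}

{\it The two-point part.} Let $a_j=|z_j|^q$, $\bar a=(a_0+a_1)/2$ and
$$
D=\bar a-\int_0^1|(1-u)z_0+uz_1|^q\,du .
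$$
For any function $g$, the number $\E fg(f)$ is the divided difference of $g$ at the two values of
$f$. Hence $\E\,\alpha f\,\ell(z)=\alpha^2(\bar a-D)$. By convexity of $|\cdot|^{q/2}$, the
integral is at most $(a_0+\sqrt{a_0a_1}+a_1)/3$. This gives the first of the bounds
\begin{equation}\label{gap}
6D\ge(\sqrt{a_1}-\sqrt{a_0})^2,\qquad 6D\ge(1-e^{-x})^2Y^q .
\end{equation}
If $z_0z_1\ge0$, the second bound follows from the first, since $\min|z_j|\le Y-2|\alpha|$. If
$z_0z_1<0$, the integral is at most $Y^q/(q+1)$, so $D\ge(\frac12-\frac17)Y^q$, and the second
bound holds again. By the first bound,
$$
\E|z|^q\ge\bar a-\tfrac12\zeta|a_1-a_0|\ge\bar a-\zeta\sqrt{6D\bar a}
\ge(1-3\zeta^2)\bar a-D/2 .
$$
Since $s^2\le4/3$, we conclude that
\begin{equation}\label{two}
\E\,\alpha f\,\ell(z)\le s^2\alpha^2\,\E|z|^q-\alpha^2D/3 .
\end{equation}

{\it The residual part.} For fixed $f$, apply Taylor's formula to
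$\Theta(u)=(\alpha f+u)\ell(z+u)$ between $0$ and $\rho$. The linear term has mean zero, and
$$
\tfrac12|\Theta''(u)|\le|z+u|^q+\tfrac q2|\alpha f+u|\,|z+u|^{q-1}.
$$
If $|\rho|\le\kappa Y/p$, the right side is at most $e^\kappa(1+\kappa+x)Y^q$. Otherwise it is at
most $p(2Y+|\rho|)^q\le p(3p|\rho|/\kappa)^q$. Therefore
$$
\E\,b\,\ell(y+b)\le\E\,\alpha f\,\ell(z)+e^\kappa(1+\kappa+x)vY^q+(Cp/\kappa)^p\,\E|\rho|^p .
$$
By the conditional Jensen inequality, $\E|z|^q\le\E|y+b|^q$. In view of \eqref{gap} and
\eqref{two}, it remains to check that
\begin{equation}\label{rest}
e^\kappa(1+\kappa+x)\,vY^q\le(1+\eta)\,v\,\E|z|^q+\tfrac1{18}\alpha^2(1-e^{-x})^2Y^q .
\end{equation}

If $x\le\eta/20$, then $\E|z|^q\ge(1-3x/q)^qY^q\ge(1-3x)Y^q$. Also
$(1+\eta)(1-3x)\ge1+0.7\eta$. So the first term on the right of \eqref{rest} suffices when $c_0$
is small.

If $x>\eta/20$, we use $v\le\kappa^2\alpha^2/x^2$, which follows from \eqref{small}. The second
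term on the right of \eqref{rest} then suffices, provided that
$$
18e^\kappa\kappa^2(1+\kappa+x)/x^2\le(1-e^{-x})^2 .
$$
Here the left side decreases in $x$ and the right side increases. At $x=\eta/20$ the left side is
at most $Cc_0^2\eta^2$ and the right side is at least $c\eta^2$. So the condition holds for small
$c_0$. $\Box$

{\bf 5. Replacing all observations.} We may assume that $X$ is finite. Indeed, the conditional
expectations of $\Phi$ on the $d$-th powers of finite $\sigma$-fields are symmetric and canonical,
and they approximate $\Phi$ in $L_p$. Let $E$ be the space of centered functions in $L_2(\mu)$. A
canonical kernel is a symmetric tensor in $E^{\otimes d}$, so $\cN(\Phi)$ is defined.

Let $f\in E$ be a normalized sign, and let $P$ be the conditional expectation given $f$. On $E$,
the operator $P$ is the orthogonal projection onto $f$. Hence
\begin{equation}\label{split}
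\Phi=\Phi_0+R,\qquad\Phi_0=P^{\otimes d}\Phi=\alpha f^{\otimes d},\qquad
\|\Phi\|_2^2=\alpha^2+\|R\|_2^2 .
\end{equation}
We can always enlarge $X$ to $X\times\{-1,1\}$ and take for $f$ the new, independent, fair sign.
We call this the {\it trivial choice}. It has $s=1$ and $R=\Phi$, and it leaves $\cN(\Phi)$
unchanged.

{\bf Lemma 2.3.} {\it There is an absolute constant $C_1$ with the following property. Let $\Phi$
be canonical of degree $d$, let $n\ge p\ge8$, $0<\eta\le1/d$, and let $f$ have bias
$\zeta\le1/(4d)$. If $\omega:=C_1\sqrt d\,\eta^{-2}(p/n)^{3/8}\le1$, then}
\begin{equation}\label{tensor}
\|S_n(\Phi)\|_p^p\le H_d^p\left\{\Big[s^{2d}\big(\cN(\Phi)+2d\eta\|R\|_2^2\big)\Big]^{p/2}
+\omega^p\|R\|_p^p\right\}.
\end{equation}

{\bf Proof.} Let $L:E\to E$ fix $f$ and multiply $f^\perp$ by $\sqrt{1+\eta}$. For a function $u$
on $X$ put
$$
Tu=\E u+s\langle L(u-\E u),Z\rangle,\qquad \Pi u=u-Pu .
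$$
Since $\E|y+VG|^p$ increases with $V$, Lemma 2.2 gives
$\|u\|_p^p\le\|Tu\|_p^p+\beta^p\|\Pi u\|_p^p$ with $\beta=Cp/\eta^2$. Both $T$ and $\Pi$ are
linear. We apply this inequality to $S=S_n(\Phi)$ in one variable at a time, and obtain by
Fubini's theorem
\begin{equation}\label{sumJ}
\|S\|_p^p\le\sum_{J\subset\{1,\dots,n\}}\beta^{p|J|}\,\|T_{J^c}\Pi_JS\|_p^p .
\end{equation}
Here the subscripts list the variables in which the operators act, and each index in $J^c$ has its
own independent copy of $Z$.

Consider first $J=\emptyset$. The function $T_{J^c}S$ is the chaos $F_t$ over
$\mathbb R^n\otimes E$ with $t=s^d\,a\otimes\Psi$. Here $\Psi=L^{\otimes d}\Phi$, and $a$ is the
unit tensor proportional to the indicator of the $d$-tuples of distinct indices. Since
$|a|_\op\le1$, we have $\cN(t)\le s^{2d}\cN(\Psi)$. As $L^{-1}$ is a contraction, each singular
value of $\Psi$ is at least the corresponding singular value of $\Phi$. Also $L^{\otimes d}$ fixes
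$\Phi_0$ and preserves the orthogonal complement of $f^{\otimes d}$. Therefore
$$
\cN(\Psi)-\cN(\Phi)\le\|\Psi\|_2^2-\|\Phi\|_2^2\le\big((1+\eta)^d-1\big)\|R\|_2^2
\le2d\eta\|R\|_2^2 .
$$
Lemma 2.1 now gives the first term of \eqref{tensor}.

The terms of \eqref{sumJ} with $|J|>d$ vanish. Let $1\le j=|J|\le d$. Only the sets $I\supset J$
contribute to $\Pi_JS$. For fixed $\xi_J$, the function $T_{J^c}\Pi_JS$ is thus a chaos of order
$d-j$. Its $L_2$ norm is at most
$$
2(d/n)^{j/2}\,\|(\Pi_{\{1,\dots,j\}}\Phi)(\xi_J,\cdot)\|_2 ,
$$
because $\binom{n-j}{d-j}/\binom nd\le(d/n)^j$ and $s^d(1+\eta)^{d/2}\le2$. The function
$\Pi_{\{1,\dots,j\}}\Phi=\Pi_{\{1,\dots,j\}}R$ has $L_p$ norm at most $2^j\|R\|_p$. By Lemma 2.1
and \eqref{prod}, the sum over $J\ne\emptyset$ is at most
$$
\big(2H_d\|R\|_p\big)^p\sum_{j\ge1}\Big(2\beta\,n^{1/p}\sqrt{d/n}\,/H_1\Big)^{pj}.
$$
We have $H_1\ge c\sqrt p$ and $n^{1/p}\le2(n/p)^{1/8}$. So the expression in the last parentheses
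is at most $\omega/4$ if $C_1$ is large. This proves \eqref{tensor}. $\Box$

{\bf 6. Large samples.} By homogeneity, we must prove $\|S_n(\Phi)\|_p\le H_d$ for canonical
$\Phi$ with $\|\Phi\|_p=1$. We keep this normalization in Steps 6 and 7. Put
$$
\Delta=1-\|\Phi\|_2^2,\qquad\delta=1-|\Phi|_\op^2 .
$$
Then $0\le\Delta\le\delta$ and
\begin{equation}\label{N}
\cN(\Phi)=1-(1-\theta)\Delta-\theta\delta .
\end{equation}
Let $\delta_0=c_1d^{-4}$ and $\eta=\theta\delta_0/(4d)$, where $c_1$ is a small absolute constant.
We claim that $f$ can be chosen with bias at most $1/(4d)$ so that
\begin{equation}\label{claim}
s^{2d}\big(\cN(\Phi)+2d\eta\|R\|_2^2\big)\le1-\theta\delta/2,\qquad
\|R\|_p^p\le50d\,4^p\,\delta/\delta_0 .
\end{equation}
If $\delta>\delta_0$, the trivial choice works. So let $\delta\le\delta_0$.

{\it Choice of $f$.} The singular value decomposition gives a unit vector $u\in E$ and a function
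$g$ of the other variables with $\|g\|_2\le1$ and $\|\Phi-u\otimes g\|_2^2\le\delta$. Since
$\|\Phi\|_4\le1$,
$$
\E(|\Phi|-1)^2\le\E(\Phi^2-1)^2\le2\Delta .
$$
Hence $\big\||u|\otimes|g|-1\big\|_2\le3\sqrt\delta$. Integrating out the other variables, we get
$\big\||u|\,\E|g|-1\big\|_2\le3\sqrt\delta$. As $\|u\|_2=1$, this implies
$\big|\E|g|-1\big|\le3\sqrt\delta$. Consequently
$$
\|u-\sgn u\|_2\le6\sqrt\delta,\qquad\zeta:=|\E\sgn u|\le6\sqrt\delta\le1/(4d),
$$
where $\sgn0=1$. Let $f$ be $\sgn u$, centered and normalized. Its bias is $\zeta$, and
$\|\Pi u\|_2\le6\sqrt\delta$. So $\|\Pi_{\{1\}}\Phi\|_2\le7\sqrt\delta$. By the symmetry of $\Phi$,
\begin{equation}\label{near}
\|R\|_2^2\le\sum_{i=1}^d\|\Pi_{\{i\}}\Phi\|_2^2\le49d\delta,\qquad
1-\alpha^2=\Delta+\|R\|_2^2\le50d\delta .
\end{equation}

{\it The second inequality of \eqref{claim}.} By Jensen's inequality,
$\|(\Phi+\Phi_0)/2\|_p\ge\|\Phi_0\|_p\ge|\alpha|$. Clarkson's inequality
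$$
\|(\Phi+\Phi_0)/2\|_p^p+\|R/2\|_p^p\le(1+\|\Phi_0\|_p^p)/2
$$
then gives $\|R\|_p^p\le2^{p-1}(1-|\alpha|^p)\le4^p(1-\alpha^2)$. Now use \eqref{near}.

{\it The first inequality of \eqref{claim}.} We must show that the bias of $f$ is paid for by
$\Delta$. A direct computation gives
$$
\E f^8=\frac{(1+\zeta)^7+(1-\zeta)^7}{2(1-\zeta^2)^3}\ge1+24\zeta^2,\qquad
f^2\ge\frac{1-\zeta}{1+\zeta}.
$$
In particular $\Phi_0^6\ge1-O(d\sqrt\delta)$ pointwise. Next,
$P^{\otimes d}(\Phi^2)=\Phi_0^2+P^{\otimes d}(R^2)$. By Jensen's inequality and \eqref{near},
\begin{align*}
1\ge\E\Phi^8&\ge\E\Phi_0^8+4\,\E\,\Phi_0^6\,P^{\otimes d}(R^2)\\
&\ge\alpha^8+24d\zeta^2+4\|R\|_2^2-O(d^2\delta^{3/2}).
\end{align*}
Since $\alpha^8\ge1-4\Delta-4\|R\|_2^2$, we get $6d\zeta^2\le\Delta+O(d^2\delta^{3/2})$. Hence
$$
s^{2d}=1+3d\zeta^2+O(d^2\delta^2)\le1+\Delta/2+O(d^2\delta^{3/2}).
$$
By \eqref{N}, \eqref{near} and $\theta\le1/2$, the left side of the first inequality in
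\eqref{claim} is at most $1-\theta\delta+O\big(d^2\delta(\sqrt\delta+\eta)\big)$. For small $c_1$
this is at most $1-\theta\delta/2$. The claim is proved.

Now let $n\ge A_1d^{30}p$. With our choice of $\eta$ we have $\omega\le CA_1^{-3/8}d^{-3/4}$. Fix
an absolute $A_1\ge1$ so large that $4\omega\le1$ and $50d(4\omega)^8\le\theta\delta_0/2$. Then
\eqref{tensor} and \eqref{claim} give
$$
\|S_n(\Phi)\|_p^p\le H_d^p\,(1-\theta\delta/2+\theta\delta/2)=H_d^p .
$$
This proves case (b).

{\bf 7. The remaining sample sizes.} Put $B=A_1d^{29}$. Let $n\le Bdp$ and $p\ge A_2B^2$, where
$A_2$ is a large absolute constant.

The zeros of $He_d$ are symmetric and lie in $[-2\sqrt d,2\sqrt d]$. So
$|He_d(x)|\ge((p-4)d)^{d/2}$ for $|x|\ge\sqrt{pd}$. Also $\PP(|G|\ge x)\ge e^{-x^2/2}/(2x)$ for
$x\ge2$, and $\binom nd\le n^d/d!$. Therefore
\begin{equation}\label{target}
\left(H_d\binom nd^{-1/2}\right)^{1/d}\ge\sqrt{\frac{pd}{en}}\,\big(1-Cp^{-1/2}\big).
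\end{equation}
We show that $\|U_n\|_p^{1/d}$ does not exceed the right side. For $n\le pd/3$ this follows from
$\|U_n\|_p\le1$. Otherwise put $N=\lfloor n/d\rfloor$ and $\lambda=N/p$. Then
$1/4\le\lambda\le B$ and $N\le p^2$. The right side of \eqref{target} is at least
$(e\lambda)^{-1/2}(1-Cp^{-1/2})$.

Let $\tau$ be the supremum of $\|N^{-1}\sum_{i\le N}Y_i\|_p$ over independent copies $Y_i$ of a
centered variable $Y$ with $\|Y\|_p\le1$. Take disjoint blocks $I_1,\dots,I_d$ of $N$ indices
each. The statistic $U_n$ is the average, over all permutations of the sample, of
$$
N^{-d}\sum_{i_1\in I_1}\cdots\sum_{i_d\in I_d}\Phi(\xi_{i_1},\dots,\xi_{i_d}).
$$
Since $\Phi$ is canonical, we can apply the definition of $\tau$ to one block at a time,
conditionally on the others. This gives $\|U_n\|_p\le\tau^d$.

To estimate $\tau$, let $\epsilon=p^{-1/2}$ and write $Y=Y'+Y''$, where $Y'$ is $Y$ clipped to
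$[-e^\epsilon,e^\epsilon]$. Then $\|Y''\|_p\le1$ and $\PP(Y''\ne0)\le e^{-\epsilon p}$. Let $\nu$
be the number of $i\in\{2,\dots,N\}$ with $Y_i''\ne0$. By H\"older's inequality and the bound
$x\le(2/\epsilon)e^{\epsilon x/2}$,
$$
\E\Big|\sum_{i\le N}Y_i''\Big|^p\le N\,\E(1+\nu)^p
\le N(2/\epsilon)^pe^{\epsilon p/2}\exp\big(Ne^{-\epsilon p/2}\big)\le(C\sqrt p)^p .
$$
Moreover $|\E Y'|=|\E Y''|\le e^{-\epsilon(p-1)}\le\epsilon$. So the centered variable $Y'-\E Y'$
is bounded by $1+3\epsilon$. It is therefore dominated, in the convex order, by $1+3\epsilon$
times a fair sign. If $\bar\varepsilon$ denotes the mean of $N$ independent fair signs, we obtain
$$
\tau\le(1+3\epsilon)\|\bar\varepsilon\|_p+C\sqrt p/N .
$$
Chernoff's bound gives $\PP(\bar\varepsilon=x)\le\exp(-N(x^2/2+x^4/12))$. Substituting
$y=\lambda x^2$, we get
$$
\|\bar\varepsilon\|_p\le(N+1)^{1/p}(e\lambda)^{-1/2}
\max_{y\ge0}\sqrt{ye^{1-y}}\;e^{-y^2/(12\lambda)} .
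$$
The maximum is at most $e^{-1/(48B)}$, as one sees by treating $y\le1/2$ and $y>1/2$ separately.
Altogether,
$$
\tau\le(e\lambda)^{-1/2}\big(e^{-1/(48B)}+Cp^{-1/2}\big).
$$
For large $A_2$ this is below the right side of \eqref{target}. Together with Step 6, this covers
every $n\ge d$. Theorem 2.1 follows with $A=\max(8,A_1,A_2A_1^2)$. $\Box$

\vspace{3mm}

We pass to kernels of arbitrary rank. The first estimate below replaces \cite[(2.9)]{OS}. The
second keeps the true standard deviation in the main term.

{\bf Theorem 2.2.} {\it Let $\Phi\in L_p$ be a centered kernel of degree $d$ and rank $r$, and let
$p\ge8$. In the cases (a) and (b) of Theorem 2.1,
\begin{equation}\label{terms}
\|U_n\|_p\le\sum_{m=1}^dH_m(p)\binom dm\binom nm^{-1/2}\|g_m\|_p .
\end{equation}
For all $n\ge d$, with no further restriction,}
\begin{equation}\label{rank}
\|U_n\|_p\le H_r(p)\,\sigma_n+C(d)\,(p/n)^{r/2+1/8}\,\|\Phi\|_p .
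\end{equation}

{\bf Proof.} Inequality \eqref{terms} follows from \eqref{hoeff} and Theorem 2.1.

Since $\|U_n\|_p\le\|\Phi\|_p$, in \eqref{rank} we may assume that $\eta=(p/n)^{1/8}$ is smaller
than any prescribed constant depending on $d$. Apply Lemma 2.3 to $g_m$, with this $\eta$ and the
trivial choice of $f$. Then $\omega=C_1\sqrt m\,\eta$, and we get
$$
\|S_n(g_m)\|_p\le H_m\big(\|g_m\|_2+C(d)\,\eta\,\|\Phi\|_p\big).
$$
Insert this into \eqref{hoeff} and use $H_m\le p^{m/2}$. The term $m=r$ is at most
$H_r\sigma_n+C(d)\eta(p/n)^{r/2}\|\Phi\|_p$. Each term with $m>r$ is at most
$C(d)(p/n)^{m/2}\|\Phi\|_p$. $\Box$

{\bf Remark 2.1.} Some additive term is needed in \eqref{rank}, because for $r<d$ the bound
\eqref{os} can fail when $\sigma_n$ is the true standard deviation. Let $p>2$ and
$\xi_i=(\varepsilon_i,Y_i)$. Here $\varepsilon_i$ is a fair sign, and $Y_i$ is an independent
symmetric variable with $\E Y_i^2=1/n$ and $\E|Y_i|^p=1$. Take
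$\Phi=\varepsilon_1\varepsilon_2+Y_1+Y_2$. Then $\|\Phi\|_p\le3\|\Phi\|_2$ and
$\sigma_n^2\le8/n^2$, while $\|U_n\|_p\ge2n^{1/p-1}$. So $\|U_n/\sigma_n\|_p$ is unbounded in $n$.

\vspace{3mm}

We turn to the {\it lower bounds}. Define
$$
K_d(p)=\sup_{\mu}\ \sup_{\Phi}\ \sup_{n\ge d}\ \frac{\|U_n/\sigma_n\|_p}{\|\Phi\|_p},
$$
where $\Phi\in L_p$ runs over the canonical kernels of degree $d$ with $\Var\Phi=1$.

{\bf Theorem 2.3.} {\it None of the constants $H_d$, $H_m$, $H_r$ in \eqref{main}, \eqref{terms},
\eqref{rank} can be lowered. In particular,}
$$
K_d(p)=\frac{\|He_d(G)\|_p}{\sqrt{d!}}\qquad\mbox{\it for all real }\ p\ge Ad^{60}.
$$

{\bf Proof.} The example is the standard one. Let the $\xi_i$ be fair signs, and let $e_k$ be the
$k$-th elementary symmetric polynomial in $\xi_1,\dots,\xi_n$. Then
$$
(k+1)e_{k+1}=e_1e_k-(n-k+1)e_{k-1}.
$$
By the central limit theorem and the recursion for the Hermite polynomials,
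$\binom nm^{-1/2}e_m\to h_m(G)$ in distribution. Let $\Phi$ be the $m$-th elementary symmetric
polynomial in $d$ variables. Its only nonzero Hoeffding kernel is $g_m=x_1\cdots x_m$, and
$|g_m|=1$. Thus $U_n/\sigma_n=\binom nm^{-1/2}e_m$, and Fatou's lemma gives
$\liminf_n\|U_n/\sigma_n\|_p\ge H_m(p)$. All the assertions follow. $\Box$

{\bf Remark 2.2.} So $K_d(p)$ grows like $p^{d/2}$. The Poisson example given in
\cite[Theorem 2.2]{OS} for the order $(p/\ln p)^d$ does not conflict with this. It evaluates
$\|\Phi\|_p$ itself, and not a ratio to $\|\Phi\|_p$.

\section{Estimates in the Grand Lebesgue Spaces. Exponential tails.}

Put $p_d=Ad^{60}$. Let $\psi$ be a finite function on $[p_d,\infty)$ with $\inf\psi>0$. Define
$$
\|Y\|_{G\psi}=\sup_{p\ge p_d}\frac{\|Y\|_p}{\psi(p)},\qquad\psi_d(p)=H_d(p)\,\psi(p).
$$
If $\psi$ is defined and bounded away from zero on $[2,\infty)$, this norm is equivalent to the
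usual one, in which the supremum runs over $p\ge2$. In \cite[Theorem 3.1]{OS} the function
$\psi_d$ is $(p/\ln p)^d\psi(p)$, and the constant is unspecified.

{\bf Theorem 3.1.} {\it For every canonical kernel of degree $d$ with $\Var\Phi=1$,
$$
\sup_{n\ge d}\|U_n/\sigma_n\|_{G\psi_d}\le\|\Phi\|_{G\psi}.
$$
For every $\psi$, equality holds for the product of $d$ fair signs.}

{\bf Proof.} Divide \eqref{main} by $\psi_d(p)$ and take the supremum. For the product of signs
we have $\|\Phi\|_p=1$ and $\sup_n\|U_n/\sigma_n\|_p=H_d(p)$ for all $p\ge p_d$. So both sides
equal $1/\inf\psi$. $\Box$

{\bf Example 3.1.} Let $\Phi$ be canonical with $|\Phi|\le1$. Then for all $y\ge y_0(d)$,
\begin{equation}\label{tail}
\sup_{n\ge d}\PP\big(|S_n(\Phi)|\ge h_d(y)\big)\le3e^{-y^2/2}.
\end{equation}
To see this, take $p=yh_d(y)/h_d'(y)$. Then $p\sim y^2/d$, so $p\ge p_d$ for large $y$. By
Theorem 2.1, the probability is at most $\E|h_d(G)/h_d(y)|^p$. Let $x_0$ be the largest zero of
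$h_d$. Since $\ln h_d$ is concave on $(x_0,\infty)$, we have $(h_d(x)/h_d(y))^p\le e^{y(x-y)}$
there. So the event $|G|>x_0$ contributes at most $2e^{-y^2/2}$. Its complement contributes at
most $(C(d)/h_d(y))^p$, which is below $e^{-y^2/2}$ for large $y$.

For the product of signs, the left side of \eqref{tail} is at least $\PP(|G|>y)$. Hence
\eqref{tail} is exact up to a factor of order $y$.

{\bf Example 3.2.} Let $\Phi$ have rank $r$, and suppose that $\|\Phi\|_p\le p^{1/k}$ for some
$k>0$ and all $p\ge2$. Use \eqref{rank} for $n\ge p$, and $\|U_n\|_p\le\|\Phi\|_p$ for $n<p$. This
gives $\|n^{r/2}U_n\|_p\le C(d)p^{r/2+1/k}$ for $p\ge8$. By Markov's inequality,
$$
\sup_{n\ge d}\PP\big(n^{r/2}|U_n|>x\big)\le2\exp\big(-c(d,k)\,x^{2k/(2+rk)}\big),\qquad x>0 .
$$
The power of $x$ in \cite[Example 3.3]{OS} is $k/(1+dk)$. This improvement uses only the order of
the constants, and we do not claim it as new; compare \cite{AG,Gi}.

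\section{Concluding remarks.}

{\bf A.} Theorem 2.1 does not cover $2<p<8$. For each $d$ it also leaves out the bounded set of
pairs with $8\le p<Ad^{60}$ and $n<Ad^{30}p$. We expect \eqref{main} to hold on this set too, but
have not proved it. The exponents $30$, $60$ and $1/8$ have not been optimized.

{\bf B.} Since the thresholds are polynomial, \eqref{main} applies to $U$-statistics of growing
degree, as long as $d\le(n/Ap)^{1/30}$.

{\bf C.} For $r<d$, Theorems 2.2 and 2.3 give the exact constants relative to $\sigma_n$ and to
the norms $\|g_m\|_p$. We have not determined the exact value of
$\sup n^{r/2}\|U_n\|_p/\|\Phi\|_p$ in this case.

\end{document}
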